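# Equivariant Laplace-HDC: Group expansion determines the dimension of binary encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, at fixed accuracy, the dimension that an equivariant binary hyperdimensional encoding needs in order to reproduce the Laplace kernel on all pairs of images. For images with $d$ pixels the answer is $\Theta(d\log d)$, compared with $\Theta(d)$ without equivariance. More generally, if the pixels are indexed by a finite group $G$, the answer is $\Theta(d\,\kappa(G))$, where $\kappa(G)$ is the least degree of an expanding Cayley graph of $G$. The upper bound is attained by the binding operation of Laplace-HDC with a new choice of hypervectors. The lower bound holds for every binary encoder, even one that is only approximately equivariant and fails on a small fraction of images. In contrast, real equivariant hypervectors of dimension $O(d)$ suffice for all but an exponentially small fraction of two-level images.

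## 1. Introduction

Hyperdimensional computing (HDC) represents data by long vectors, called hypervectors, and compares data through inner products of these vectors [11]. In the binary version the entries are signs. Encodings are assembled from permutations and entrywise products, which are inexpensive in hardware. Storage and comparison costs are proportional to the hyperdimension $N$, so a basic task of the theory is to determine how large $N$ must be [7, 21].

For images, two properties are desirable. Inner products should follow a prescribed similarity kernel. The encoding should also be *equivariant*: translating the image should permute the entries of its hypervector, so that a stored image can be moved without being encoded again [19, 20].

We determine the cost of having both properties. Expander Cayley graphs yield short equivariant encodings, and every short equivariant binary encoding with Laplace similarity contains an expander Cayley graph in its Fourier spectrum.

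### 1.1. Motivation

Our starting point is the work of Pourmand, Whiting, Aghasi and Marshall [18], which builds on Yu *et al.* [23]. They show that binding suitable random hypervectors gives approximately the Laplace kernel in expectation. They also define an exactly translation-equivariant encoding made of $M$ independent blocks of size $d$, so that $N=dM$, and they suggest equivariant encodings as a subject for further study.

Their variance estimate shows that $M=O(\varepsilon^{-2})$ blocks give error $\varepsilon$ with good probability for *one fixed pair* of images. A statement about the geometry of the whole encoding requires a single set of hypervectors that works for *all pairs*. With $m$ gray levels, Hoeffding's inequality and a union bound give this when $N=O(\varepsilon^{-2}d^2\log m)$. This bound is quadratic because the $d$ entries of a block share their randomness. Counting gives only the lower bound $N=\Omega(d)$.

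We close this gap for translations and for every other finite group.

### 1.2. Preliminaries and Notation

Let $G$ be a finite group of order $d\ge2$, whose elements are the pixels. The main example is $G=\mathbb Z_L^2$. For $f,f':G\to\mathbb R$, write
$$\bar f=\mathbb E_h f(h),\qquad \langle f,f'\rangle=\mathbb E_h f(h)f'(h),\qquad \|f\|^2=\langle f,f\rangle,$$
where $h$ is uniform in $G$. Translation is $(\tau_gf)(h)=f(g^{-1}h)$, and $\odot$ is the entrywise product.

For $\nu:G\to[0,\infty)$, define
$$(A_\nu f)(h)=\sum_{s\in G}\nu(s)f(hs).$$
This operator commutes with translations and has norm at most $\nu(G)$. For a multiset $P$ in $G$, let $A_P$ be the operator of the uniform distribution on $P$, and let $\sigma(P)$ be its norm on functions of mean zero. Define
$$\kappa(G)=\min\{|P|:\sigma(P)\le 1/2\}.$$
A family of groups has bounded $\kappa$ exactly when it admits expander Cayley graphs of bounded degree. We use the following known facts.

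**Lemma 1.1 (Expanding multisets).** *Let $0<\eta\le1/2$.*

1. *Some multiset $P$ has $\sigma(P)\le\eta$ and $|P|\le C\eta^{-2}\log d$* [2, 17].
2. *Some multiset $P$ has $\sigma(P)\le\eta$ and $|P|\le C(\eta)\kappa(G)$* [10].
3. *If $G$ is abelian, then $\kappa(G)\ge c\log d$* [2].

*Here $c,C>0$ are absolute, and $C(\eta)$ depends only on $\eta$.*

### 1.3. Defining an Embedding

An image is a map $x:G\to\{1,\dots,m\}$. The target similarity is
$$S(x,y)=\exp\Big(-\frac1d\sum_{g\in G}\rho\big(x(g),y(g)\big)\Big).\tag{1}$$

**Assumption 1.1 (Cut form).** There are finitely many maps $f_j:\{1,\dots,m\}\to\{-1,+1\}$ and weights $w_j\ge0$ such that
$$\rho(a,b)=\sum_jw_j\mathbf 1[f_j(a)\ne f_j(b)],$$
and $\lambda:=\max\rho$ is positive.

**Remark 1.1 (Laplace kernel).** Threshold functions give $\rho(a,b)=\lambda|a-b|/(m-1)$. Then $S$ is the Laplace kernel, with a bandwidth that makes the exponent of order one, as in [18]. More generally, if $K$ is the affinity matrix of any random binary hypervectors, then $\rho=d(1-K)$ has cut form. For bounded $\lambda$, the product kernel $\prod_gK(x(g),y(g))$ of [18] equals (1) up to $O(1/d)$.

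An *encoder* is any map $x\mapsto\psi_x\in\mathbb R^N$. It is *binary* if its values lie in $\{-1,+1\}^N$. It is *$\varepsilon$-accurate* on a set $\mathcal Y$ if
$$\Big|\frac{\psi_x^\top\psi_y}{N}-S(x,y)\Big|\le\varepsilon\qquad\text{for all }x,y\in\mathcal Y.$$
It is *equivariant* if there are permutation matrices $\Pi_g$ with $\psi_{\tau_gx}=\Pi_g\psi_x$ for all $g$ and $x$.

**Remark 1.2 (Block family).** Let $N=dM$, and let $T_g$ act on $v\in\{-1,+1\}^{G\times\{1,\dots,M\}}$ by $(T_gv)(h,k)=v(g^{-1}h,k)$. Given hypervectors $v_1,\dots,v_m$, the binding operation is
$$\psi_x=\bigodot_{g\in G}T_gv_{x(g)}.\tag{2}$$
It is equivariant because $T_aT_g=T_{ag}$. For $G=\mathbb Z_d$ and $G=\mathbb Z_L^2$, these are the 1D-Block and 2D-Block families of [18], up to the sign of the shift.

For lower bounds, fix two levels at $\rho$-distance $\lambda$ and call them $-1$ and $+1$. On the resulting *two-level images*,
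$$S(x,y)=e^{-\beta(1-\langle x,y\rangle)},\qquad \beta:=\lambda/2.\tag{3}$$
An encoder of two-level images is *$\varepsilon$-equivariant* if there are orthogonal matrices $U_g$ with
$$\mathbb E_{g,x}\,|\psi_{\tau_gx}-U_g\psi_x|^2\le\varepsilon N.$$
Here $g$ and $x$ are uniform and $|\cdot|$ is the Euclidean norm. The matrices $U_g$ need not be permutations or form a representation.

### 1.4. Constructing Hypervectors

We keep the binding operation (2) and change only the hypervectors. All blocks will read the image through one shared expanding multiset of offsets.

> **Require:** a multiset $P=(p_1,\dots,p_D)$ in $G$ and a number of blocks $M$.
>
> 1. For $k\le M$, $i\le D$ and each $j$, draw independent Poisson variables $n_{kij}$ of mean $w_j/(2D)$.
> 2. Set $\varphi_{k,i}(a)=\prod_jf_j(a)^{n_{kij}}$.
> 3. Set $v_a(s^{-1},k)=\prod_{i:\,p_i=s}\varphi_{k,i}(a)$, where an empty product is $1$.
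>
> **Return:** $v_1,\dots,v_m$.

Substituting $g=hs$ in (2) gives
$$\psi_x(h,k)=\prod_{i=1}^D\varphi_{k,i}\big(x(hp_i)\big).\tag{4}$$
For the Laplace kernel, each block is a product of shifted, thresholded copies of the image, with $\lambda/2$ factors on average.

Estimating distances by sparse random parities goes back to [16]. Sampling coordinates before hashing is the idea behind the sample-then-extract method [22].

### 1.5. Main Analytic Result

**Theorem 1.1.** *Let $G$ be any finite group of order $d\ge2$, and let $\rho$ satisfy Assumption 1.1.*

**(a)** *For every $\varepsilon\in(0,1)$, there are hypervectors for which the equivariant binary encoder (2) is $\varepsilon$-accurate on all images, with*
$$N\le \min\big\{C(\lambda,\varepsilon)\,\kappa(G),\ C(1+\lambda^2)\,\varepsilon^{-3}\log d\big\}\cdot d\log m.$$

**(b)** *There are $\varepsilon_0,c>0$, depending only on $\lambda$, with the following property. If a binary encoder of two-level images is $\varepsilon_0$-equivariant, and is $\varepsilon_0$-accurate on a set of at least $(1-\varepsilon_0)2^d$ images, then*
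$$N\ge c\,d\,\kappa(G).$$

The proof is given in §A.1 and §A.2. Part (b) makes no assumption about how the encoder is computed. It applies equally to binding, bundling and trained networks with binary outputs. Combining the theorem with Lemma 1.1 gives the following.

**Corollary 1.1 (Optimal hyperdimension).** *Fix $\rho$ and $0<\varepsilon\le\varepsilon_0$. The least dimension of an equivariant binary encoder that is $\varepsilon$-accurate on all images is $\Theta(d\,\kappa(G))$, uniformly over all finite groups. In particular:*

- *it is $\Theta(d\log d)$ for abelian groups, including translations of sequences and images;*
- *it is $O(d)$ along a family of groups if and only if the family admits expander Cayley graphs of bounded degree.*

**Remark 1.3 (Laplace similarity forces locality).** The results of [18] show that binding leads to the Laplace kernel. Step 2 of §A.2 gives a partial converse that uses no symmetry. In any sufficiently accurate binary encoder, most entries are close to functions of a bounded number of pixels.

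### 1.6. Comparing Binary and Real Hypervectors

We first explain informally where the logarithm comes from, and then state a precise comparison.

#### 1.6.1. Heuristic Derivation

Suppose that $G=\mathbb Z_d$ and that each output bit reads a few pixels. If the encoder uses far fewer than $\log d$ offsets in total, some nonconstant Fourier mode is almost unchanged by all of them. Flip the pixels on which the real part of this mode is negative.

About half of the output bits then see no flipped pixels, and about half see only flipped pixels. The similarity is therefore close to $(1+e^{-\lambda})/2$. It should be $e^{-\lambda/2}$, since half of the pixels were flipped.

This obstruction applies even when the original image is random. A real entry can avoid it by depending weakly on every pixel, which Remark 1.3 rules out for binary entries. This discussion is not used in the proofs.

#### 1.6.2. Precise Description

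**Theorem 1.2.** *Consider two-level images.*

**(a)** *For every finite group and every $\varepsilon\in(0,1)$, there is a real equivariant encoder with*
$$N\le C(1+\lambda)^2\varepsilon^{-4}\,d$$
*that is $\varepsilon$-accurate on a set containing all but a fraction $2e^{-c(\lambda,\varepsilon)d}$ of the images.*

**(b)** *There are $\varepsilon_0',c'>0$, depending only on $\lambda$, with the following property. If $G$ is abelian and $d^{-1/2}\le\varepsilon\le\varepsilon_0'$, then every real equivariant encoder that is $\varepsilon$-accurate on all images has*
$$N\ge c'\,\frac{d\log d}{\varepsilon^2\log(1/\varepsilon)}.$$

The proof is given in §A.3 and §A.4. Together with Theorem 1.1(b), part (a) separates binary from real equivariant encoders by a factor of order $\kappa(G)$.

## 2. Examples

We specialize the results to image translations in §2.1 and to other symmetries in §2.2. In §2.3 we compare them with earlier work.

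### 2.1. Image Translations

Table 1 lists the optimal dimensions for two-level $L\times L$ images, with $\lambda$ fixed and $\varepsilon$ fixed and small.

| | Almost all images | All images |
|---|---|---|
| No equivariance, real or binary | $\Theta(d)$ | $\Theta(d)$ |
| Equivariant, real | $\Theta(d)$ | $\Theta(d\log d)$ |
| Equivariant, binary | $\Theta(d\log d)$ | $\Theta(d\log d)$ |

*Table 1. Optimal hyperdimension for $d=L^2$. "Almost all" means a fraction $1-o(1)$.*

The upper bound in the first row is (5) below with $D=d$. For the linear lower bounds, any set containing half of the images includes $e^{\Omega(d)}$ images that pairwise differ in at least $d/4$ pixels. Their vectors $\psi_x/\sqrt N$ lie in a ball of radius $2$ and have squared distances at least $2(1-e^{-\lambda/4})-4\varepsilon$. Comparing volumes gives $N=\Omega(d)$. The other bounds are Theorems 1.1 and 1.2.

Thus, on almost all images, neither equivariance nor binary entries alone change the order of the dimension. Together they cost a factor of $\log d$.

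### 2.2. Other Symmetries

Adding the eight rotations and reflections of the square does not change the order $d\log d$. For the upper bound, concatenate the encodings of the eight transformed images. The lower bound already follows from translations.

Nonabelian finite simple groups have bounded $\kappa$ [4, 12], so they admit equivariant binary encoders of dimension $O(d)$. Noncommutativity alone is not enough. Passing to a quotient cannot increase $\kappa$, so the Heisenberg group modulo $p$, which has order $p^3$ and quotient $\mathbb Z_p^2$, needs dimension $\Theta(d\log d)$.

### 2.3. Comparison to Other Methods

The closest work is [18], whose block encoder gives the quadratic bound described in §1.1. Other equivariant HDC representations are constructed in [19, 20].

The closest uniform result for real features is due to Cherapanamjeri and Nelson [6]. They approximate the Gaussian kernel using polylogarithmically many randomized Hadamard blocks, and prove a logarithmic lower bound for that random transform. Binary embeddings built from dense circulant matrices preserve Euclidean distances [9]. Our lower bounds apply to all encoders. Moreover, by Remark 1.3, signs of dense random projections cannot reproduce (3).

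Uniform accuracy of (2) is a mixing property of a Cayley hypergraph. The hypergraph Alon–Roichman theorems of Briët and Rao [5] use polynomially many independent generators. Sharing the multiset $P$ among the blocks lets us use logarithmically many.

## 3. Discussion

At fixed bandwidth and accuracy, the dimension of an equivariant binary encoding with Laplace similarity is determined, up to constants, by the order and the expansion of the group. The block architecture of Laplace-HDC attains this order once its hypervectors are chosen as in §1.4.

The results have three limitations.

- The dependence on $\varepsilon$ is not sharp. For translations, the coefficient of $d\log d$ lies between the orders $\varepsilon^{-2}/\log(1/\varepsilon)$ and $\varepsilon^{-3}$.
- We do not prove that the independent blocks of [18] attain $O(d\log d)$. Our argument needs the shared multiset $P$.
- The constant in Theorem 1.1(b) is very small. The theorem describes growth in $d$ and gives no practical threshold for small images.

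## Appendix A. Proof of Analytic Results

### A.1. Proof of Theorem 1.1(a)

Set $\eta=\min\{1/2,\,2\sqrt\varepsilon/\lambda\}$. Let $P=(p_1,\dots,p_D)$ be a smallest multiset with $\sigma(P)\le\eta$, and run the construction of §1.4 with
$$M=\big\lceil 8\varepsilon^{-2}(2D\log m+2)\big\rceil.$$

**Step 1: accuracy on short strings.** For $a\in\{1,\dots,m\}^D$, put $\varphi_k(a)=\prod_i\varphi_{k,i}(a_i)$. A Poisson variable $n$ of mean $t$ satisfies $\mathbb E(-1)^n=e^{-2t}$. Hence
$$\mathbb E\,\varphi_k(a)\varphi_k(b)=\exp\Big(-\frac1D\sum_i\rho(a_i,b_i)\Big).$$
Apply Hoeffding's inequality and a union bound over the $m^{2D}$ pairs. With probability at least $1-2m^{2D}e^{-M\varepsilon^2/8}>1/2$,
$$\Big|\frac1M\sum_{k=1}^M\varphi_k(a)\varphi_k(b)-\exp\Big(-\frac1D\sum_i\rho(a_i,b_i)\Big)\Big|\le\frac\varepsilon2\quad\text{for all }a,b.\tag{5}$$
Fix such an outcome. The rest of the proof is deterministic.

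**Step 2: accuracy on images.** Given $x,y$, set $z(g)=\rho(x(g),y(g))\in[0,\lambda]$, so that $S(x,y)=e^{-\bar z}$. Apply (5) to $a_i=x(hp_i)$ and $b_i=y(hp_i)$, and average over $h$. By (4),
$$\Big|\frac{\psi_x^\top\psi_y}{N}-\mathbb E_he^{-A_Pz(h)}\Big|\le\frac\varepsilon2.$$
For $t\ge0$, Taylor's theorem gives
$$0\le e^{-t}-e^{-\bar z}+e^{-\bar z}(t-\bar z)\le\tfrac12(t-\bar z)^2.$$
Take $t=A_Pz(h)$. The linear term has mean zero, so
$$0\le\mathbb E_he^{-A_Pz(h)}-e^{-\bar z}\le\tfrac12\|A_P(z-\bar z)\|^2\le\frac{\eta^2\lambda^2}{8}\le\frac\varepsilon2.$$
Thus the encoder is $\varepsilon$-accurate on all images. Its dimension is $N=dM=O(\varepsilon^{-2}dD\log m)$, and the first two parts of Lemma 1.1 give the stated bounds. ∎

### A.2. Proof of Theorem 1.1(b)

For $B\subseteq G$, write $x^B=\prod_{h\in B}x(h)$. For a scalar or vector function $f$ on $\{-1,+1\}^G$, write $\hat f(B)=\mathbb E_xf(x)x^B$. We need two published results. The first was used for other embedding lower bounds in [13].

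**Lemma A.1 (Bourgain [3]; see also [14]).** *For every $\gamma>0$ and every integer $k\ge k_0(\gamma)$, there is $\theta=\theta(\gamma,k)>0$ such that, for every $n$ and every $f:\{-1,+1\}^n\to\{-1,+1\}$,*
$$\sum_{|B|>k}\hat f(B)^2\le k^{-2/3}\quad\Longrightarrow\quad\sum_{B:\,|\hat f(B)|<\theta}\hat f(B)^2\le\gamma.$$

**Lemma A.2 (Grothendieck's inequality; see [15]).** *For every real matrix $(a_{ij})$ and all unit vectors $F_i,F_j'$ in a real Hilbert space,*
$$\sum_{i,j}a_{ij}\langle F_i,F'_j\rangle\le2\max_{u_i,u_j'\in[-1,1]}\sum_{i,j}a_{ij}u_iu'_j.$$

**Choice of constants.** Put
$$p=e^{-\beta}\beta^2/2,\qquad\gamma=p/100.$$
Choose $k\ge k_0(\gamma)$ with $2(\beta+1)k^{-1/3}\le\gamma$, and let $\theta=\theta(\gamma,k)$. Set
$$\varepsilon_1=\min\{1/k,(\gamma/16)^2\},\qquad\varepsilon_0=\varepsilon_1/10,\qquad d_0=(2\beta/\varepsilon_1)^2.$$
These constants depend only on $\lambda$. Since $\kappa(G)\le d$, the case $d<d_0$ follows by taking $c\le d_0^{-2}$. Assume from now on that $d\ge d_0$.

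**Step 1: the spectrum of the encoder.** Let $\psi_1,\dots,\psi_N$ be the coordinate functions, and define
$$W(B)=\frac1N\sum_{j=1}^N\hat\psi_j(B)^2.$$
By Parseval's identity, $W$ is a probability distribution on subsets of $G$. For each $z\in\{-1,+1\}^G$,
$$\sum_BW(B)z^B=\mathbb E_x\frac{\psi_x^\top\psi_{x\odot z}}{N}.$$
Both $x$ and $x\odot z$ are uniform, so both lie in the accurate set with probability at least $1-2\varepsilon_0$. The error for any pair is at most $2$. By (3), the right side is therefore within $5\varepsilon_0$ of $e^{-\beta(1-\bar z)}$.

Given $u\in[-1,1]^G$, choose the signs $z(h)$ independently with means $u(h)$. Then $\mathbb E|\bar z-\bar u|\le d^{-1/2}$, and $t\mapsto e^{-\beta(1-t)}$ is $\beta$-Lipschitz on $[-1,1]$. Taking expectations gives
$$\Big|\sum_BW(B)u^B-e^{-\beta(1-\bar u)}\Big|\le5\varepsilon_0+\frac\beta{\sqrt d}\le\varepsilon_1\qquad\text{for all }u\in[-1,1]^G.\tag{6}$$

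**Step 2: the spectrum is concentrated on $O(N)$ sets.** Take $u\equiv1-1/k$ in (6). Since $1-(1-1/k)^{|B|}\ge1/2$ for $|B|>k$,
$$\sum_{|B|>k}W(B)\le2\Big(\frac\beta k+\varepsilon_1\Big)\le\frac{2(\beta+1)}k.$$
By Markov's inequality and the choice of $k$, all but a fraction $\gamma$ of the functions $\psi_j$ satisfy the hypothesis of Lemma A.1. Let
$$\mathcal F=\{B:\ |\hat\psi_j(B)|\ge\theta\text{ for some }j\}.$$
Parseval's identity and Lemma A.1 give
$$|\mathcal F|\le N/\theta^2,\qquad W(\mathcal F^c)\le2\gamma.\tag{7}$$

**Step 3: the spectrum is nearly invariant.** The Fourier coefficient of $x\mapsto\psi_{\tau_gx}$ at $B$ is $\hat\psi(gB)$. Since $U_g$ preserves norms, Parseval's identity gives
$$\mathbb E_g\sum_B\Big(\sqrt{W(gB)}-\sqrt{W(B)}\Big)^2\le\frac1N\,\mathbb E_{g,x}|\psi_{\tau_gx}-U_g\psi_x|^2\le\varepsilon_0.$$
Define the invariant distribution $V(B)=\mathbb E_gW(gB)$. By the Cauchy–Schwarz inequality,
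$$\sum_B|V(B)-W(B)|\le2\sqrt{\varepsilon_0}\le\gamma.$$
Averaging (6) over translates of $u$ shows that (6) also holds with $V$ in place of $W$.

Call $B$ *light* if $V(B)<\gamma\theta^2/N$. By (7), the light members of $\mathcal F$ have total $V$-mass at most $\gamma$, and $V(\mathcal F^c)\le3\gamma$. Thus
$$V(\{B:B\text{ is light}\})\le4\gamma.\tag{8}$$

**Step 4: the pairs form an expander.** Let $q(u)=\sum_{|B|=2}V(B)u^B$, and fix $u\in[-1,1]^G$. For $t\in[-1,1]$, consider
$$\Phi(t)=\sum_BV(B)t^{|B|}u^B,\qquad\Psi(t)=\sum_{n\ge0}\frac{e^{-\beta}\beta^n}{n!}(t\bar u)^n.$$
By (6), $|\Phi-\Psi|\le\varepsilon_1$. Both sets of weights sum to one, so
$$\begin{aligned}|\Phi(t)+\Phi(-t)-2\Phi(0)-2t^2q(u)|&\le2t^4,\\ |\Psi(t)+\Psi(-t)-2\Psi(0)-2t^2p\bar u^2|&\le2t^4.\end{aligned}$$
Taking $t=\varepsilon_1^{1/4}$ yields
$$|q(u)-p\bar u^2|\le4\sqrt{\varepsilon_1}.\tag{9}$$

Define $\nu(1)=0$ and $\nu(s)=\frac d2V(\{1,s\})$ for $s\ne1$. Invariance of $V$ gives
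$$\nu(s)=\nu(s^{-1}),\qquad q(u)=\langle u,A_\nu u\rangle,\qquad\nu(G)\le1.$$
Let $\Delta f=A_\nu f-p\bar f$. This operator is symmetric. Applying (9) to $(u+u')/2$ and $(u-u')/2$ shows that
$$|\langle u,\Delta u'\rangle|\le8\sqrt{\varepsilon_1}\qquad\text{for all }u,u'\in[-1,1]^G.$$

We pass to the operator norm by the argument of Conlon and Zhao [8]. If $\|f\|=\|f'\|=1$, then $F_h(g)=f(gh)$ and $F'_h(g)=f'(gh)$ define unit vectors. Since $\Delta$ commutes with translations, Lemma A.2 gives
$$\langle f,\Delta f'\rangle=\frac1d\sum_{h,h'}\Delta(h,h')\langle F_h,F'_{h'}\rangle\le16\sqrt{\varepsilon_1}\le\gamma.$$
Thus $\|\Delta\|\le\gamma$. In particular,
$$\nu(G)\ge p-\gamma=99\gamma,\qquad\|A_\nu f\|\le\gamma\|f\|\quad\text{whenever }\bar f=0.\tag{10}$$

**Step 5: the expander has degree $O(N/d)$.** Let $H$ be the set of $s\ne1$ for which $\{1,s\}$ is not light. By invariance, $\nu(G\setminus H)$ is the total $V$-mass of the light pairs. It is at most $4\gamma$ by (8), so $H$ is nonempty. Each $s\in H$ has $\nu(s)\ge d\gamma\theta^2/(2N)$, and hence
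$$|H|\le\frac{2N}{\gamma\theta^2d}.$$

Put $\ell=|H|/\gamma$. Let $P$ contain $\lfloor\ell\nu(s)\rfloor$ copies of each $s\in H$, and let $\nu'(s)$ be the multiplicity of $s$ in $P$ divided by $\ell$. Then $0\le\nu'\le\nu$ and $(\nu-\nu')(G)\le5\gamma$.

By (10), $\nu'(G)\ge94\gamma$, and $A_{\nu'}$ has norm at most $6\gamma$ on functions of mean zero. Since $A_P=A_{\nu'}/\nu'(G)$, we obtain $\sigma(P)\le6/94<1/2$. Therefore
$$\kappa(G)\le|P|\le\ell\le\frac{2N}{\gamma^2\theta^2d},$$
which is the required bound. ∎

### A.3. Proof of Theorem 1.2(a)

Put $t=\varepsilon/(8(1+\lambda))$ and $\Lambda=6/t^2$. For $u:G\to\mathbb R$, define the positive semidefinite operator
$$C_uf=\sum_g\langle f,\tau_gu\rangle\,\tau_gu.$$
It commutes with translations and satisfies $C_{\tau_gu}=C_u$. It has the same eigenvalues as the Gram matrix $\Gamma_u=(\langle\tau_gu,\tau_hu\rangle)_{g,h}$. For any orthogonal projection $R$ that commutes with translations,
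$$\|Ru\|^2=\operatorname{Tr}(RC_u)/d.\tag{11}$$

**Step 1: truncating the spectrum of an image.** For uniform $x\in\{-1,+1\}^G$ and $g\ne1$, each monomial occurs at most twice in $\sum_hx(g^{-1}h)x(h)$. Thus $\mathbb E\langle\tau_gx,x\rangle^2\le2/d$, and
$$\mathbb E\operatorname{Tr}(C_x^2)/d=\sum_g\mathbb E\langle\tau_gx,x\rangle^2\le3.$$
By (11), the component of $x$ in the eigenspaces of $C_x$ above $\Lambda$ has expected squared norm at most $3/\Lambda=t^2/2$. Removing this component shows that at least half of all images are within distance $t$ of some $w$ with $\|C_w\|\le\Lambda$.

By the bounded differences inequality, all but a fraction $2e^{-s^2/(2d)}$ of the cube is within Hamming distance $s$ of any set containing half of it. Take $s=t^2d/4$. It follows that the set
$$\mathcal Y=\{x:\ \|x-w\|\le2t\text{ for some }w\text{ with }\|C_w\|\le\Lambda\}$$
contains all but a fraction $2e^{-t^4d/32}$ of the images.

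For any image $x$, let $R_x$ project onto the eigenspaces of $C_x$ above $4\Lambda$, and put $x'=x-R_xx$. The map $x\mapsto x'$ commutes with translations, $\|x'\|\le1$, and $\|C_{x'}\|\le4\Lambda$. For $x\in\mathcal Y$ and $w$ as above, (11) gives
$$\|R_xw\|^2\le\Lambda\operatorname{rank}(R_x)/d\le\tfrac14\|R_xx\|^2.$$
Hence $\|R_xx\|\le2t+\frac12\|R_xx\|$, so
$$\|x-x'\|\le4t\qquad\text{for }x\in\mathcal Y.\tag{12}$$

**Step 2: the encoder.** Let $F_1,\dots,F_r$ be independent centered Gaussian processes on the unit ball of $\mathbb R^G$, each with covariance
$$e^{-\beta}\big(e^{\beta\langle u,u'\rangle}-1\big)=\sum_{n\ge1}\frac{e^{-\beta}\beta^n}{n!}\langle u,u'\rangle^n.$$
Put $X_x=(F_i(\tau_gx'))_{g,i}\in\mathbb R^{rd}$ and $N=rd+1$, and define
$$\psi_x=\sqrt N\,\big(e^{-\beta/2},\ X_x/\sqrt{rd}\big).$$
Translating $x$ permutes the entries of $X_x$, so the encoder is equivariant. The mean of $\psi_x^\top\psi_y/N$ is $e^{-\beta(1-\langle x',y'\rangle)}$. For $x,y\in\mathcal Y$, (12) shows that this is within $8\beta t\le\varepsilon/2$ of $S(x,y)$.

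**Step 3: concentration.** The matrix $\Gamma_{x'}$ satisfies $0\preceq\Gamma_{x'}\preceq4\Lambda I$, and its diagonal entries are at most $1$. By the Schur product theorem, each of its entrywise powers of order $n\ge1$ satisfies the same bounds. So the covariance of $X_x$ has norm at most $4\Lambda$ and trace at most $rd$.

Consequently each of $|X_x\pm X_y|^2$ has the form $\sum_i\mu_iZ_i^2$, where the $Z_i$ are independent standard Gaussians, $0\le\mu_i\le16\Lambda$, and $\sum_i\mu_i\le4rd$. By Bernstein's inequality, each deviates from its mean by more than $\varepsilon rd$ with probability at most $2e^{-c\varepsilon^2rd/\Lambda}$.

Take $r=\lceil C\Lambda/\varepsilon^2\rceil$ with $C$ a large absolute constant. A union bound over the $4^d$ pairs gives an outcome with no such deviation. Since $4X_x^\top X_y=|X_x+X_y|^2-|X_x-X_y|^2$, every normalized inner product is then within $\varepsilon/2$ of its mean. ∎

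### A.4. Proof of Theorem 1.2(b)

We use the following rank bound.

**Lemma A.3 (Alon [1]).** *Suppose that a real $n\times n$ matrix has unit diagonal and off-diagonal entries of absolute value at most $a$, where $n^{-1/2}\le a<1/4$. Then its rank is at least $c\log n/(a^2\log(1/a))$, for an absolute constant $c>0$.*

Again let $p=e^{-\beta}\beta^2/2$, and put $\delta=(1+\beta)\varepsilon$. Choose $\varepsilon_0'\le1/16$ so small that $a:=512\delta/p<1/4$. Note that $d\ge\varepsilon^{-2}\ge256$.

For $u\in[-1,1]^G$, let $\phi(u)=\mathbb E\,\psi_x/\sqrt N$, where the signs $x(h)$ are independent with means $u(h)$. Rounding $u$ and $u'$ independently, as in the derivation of (6), gives
$$\big|\phi(u)^\top\phi(u')-e^{-\beta(1-\langle u,u'\rangle)}\big|\le\varepsilon+\beta/\sqrt d\le\delta.\tag{13}$$

On the complex span of the vectors $\psi_x$, the matrices $\Pi_g$ form a unitary representation, and $\Pi_g\phi(u)=\phi(\tau_gu)$. For a character $\chi$ of $G$, let $Q_\chi=\mathbb E_g\,\chi(g)^{-1}\Pi_g$ on this span. These are orthogonal projections with mutually orthogonal ranges, so
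$$N\ge\sum_\chi\operatorname{rank}Q_\chi.$$
By (13), the Hermitian inner product of $Q_\chi\phi(u)$ and $Q_\chi\phi(u')$ is within $\delta$ of
$$e^{-\beta}\,\mathbb E_g\,\chi(g)^{-1}e^{\beta\langle\tau_gu,u'\rangle}.\tag{14}$$

Fix $\chi\ne1$. For each character $\xi$, put
$$u_\xi=\tfrac14\big(\xi+\xi^{-1}+\chi\xi^{-1}+\chi^{-1}\xi\big)\in[-1,1]^G.$$
Each Fourier support has at most four elements, and each character lies in the support of $u_\xi$ for at most four values of $\xi$. We can therefore greedily select $n\ge d/16$ of these functions with pairwise disjoint Fourier supports.

For two different selected functions, $\langle\tau_gu_\xi,u_{\xi'}\rangle=0$ for all $g$, so (14) vanishes.

For a single function, $g\mapsto\langle\tau_gu_\xi,u_\xi\rangle$ has nonnegative Fourier coefficients, and those at $\xi$ and $\chi\xi^{-1}$ are at least $1/16$. Every term of the exponential series thus contributes a nonnegative amount to (14). The quadratic term alone contributes at least $p/256$.

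The $n$ vectors $Q_\chi\phi(u_\xi)$ therefore have squared norms at least $p/256-\delta\ge p/512$, and pairwise inner products of modulus at most $\delta$. Normalize them and regard them as vectors in a real space of dimension $2\operatorname{rank}Q_\chi$. Their Gram matrix satisfies the hypothesis of Lemma A.3, since $a\ge4\varepsilon\ge4d^{-1/2}\ge n^{-1/2}$. Hence
$$2\operatorname{rank}Q_\chi\ge\frac{c\log(d/16)}{a^2\log(1/a)}\ge\frac{c(\lambda)\log d}{\varepsilon^2\log(1/\varepsilon)}.$$
Summing over the $d-1$ nontrivial characters completes the proof. ∎
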